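# Dimension-free Barron norm estimates for parabolic equations with large variable coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks approximate the solution of a high-dimensional equation efficiently if its Barron norm stays bounded as the dimension grows. We prove such a bound for second-order linear parabolic equations whose diffusion matrix depends on space and time. For arbitrary data in the ReLU Barron space, the solution lies in the same space on every Euclidean ball, with a constant independent of the dimension. The diffusion matrix must be uniformly elliptic and have a Fourier moment of some order greater than one, measured in operator norm. No smallness, decay or continuity in time is required. Earlier results for variable leading coefficients are perturbative or do not control the constant. We also show that the order of regularity is sharp, that the ball cannot be replaced by the whole space, and that a previously claimed estimate for VMO coefficients is false.

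## 1 Introduction and main results

### 1.1 Introduction

The cost of grid-based methods for partial differential equations grows exponentially with the dimension $d$. By contrast, a function in Barron space is approximated by $m$ neurons with an error of order $m^{-1/2}$ times its Barron norm (Barron, 1993; E, Ma & Wu, 2022). To use this for a PDE, one must bound the Barron norm of the solution and control how the bound depends on $d$.

E & Wojtowytsch (2022) obtained ReLU Barron estimates for the heat equation and other constant-coefficient models. Chen, Lu & Lu (2021) treated elliptic equations with variable coefficients, but bounded the norm of an approximate solution only.

Most later work uses the spectral Barron spaces, which are defined by Fourier moments. Choi et al. (2026) prove dimension-free parabolic estimates for a translation-invariant principal part. Chen et al. (2026) and Choulli, Lu & Takase (2026) allow small perturbations of a constant leading matrix. Ji & Wang (2026) remove the smallness condition, but their constant comes from a compactness argument and depends on the individual coefficient. The underlying difficulty is that Wiener's lemma does not, in general, control the norm of the inverse (Nikolski, 1999).

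Our starting point is the manuscript *Representation of solutions of second-order linear equations in Barron space via Green's functions*, cited below as [S]. Its Theorem 1 asserts a dimension-free ReLU Barron estimate on $\mathbb R^d$ for parabolic equations with VMO coefficients. We show that this is false as stated, and we prove a sharp replacement.

Our contributions are the following.

1. **A dimension-free estimate without smallness.** We bound the Barron norm of the exact solution on Euclidean balls, for arbitrarily large variable coefficients and on any finite time interval (Theorem 1).

2. **General ReLU Barron data.** The data may have kinks and linear growth, as a single neuron does. The spectral theories above do not cover such data. For spectral data we obtain a dimension-free gain of almost two derivatives (Theorem 2).

3. **Sharpness.** The estimate fails at the endpoint of our regularity scale, on the whole space, and for general VMO coefficients (Theorem 3).

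Notation is collected in Appendix A.

### 1.2 Barron norm estimates for parabolic equations

On $(0,T)\times\mathbb R^d$ we consider
$$
\mathcal Pu:=\partial_tu-\operatorname{div}(\mathbf ADu+\mathbf bu)+\mathbf c\cdot Du+qu=f,\qquad u(0,\cdot)=g. \tag{1}
$$
We write $\langle\eta\rangle=1+|\eta|$. Vectors carry the Euclidean norm and matrices the operator norm.

**Assumption 1.** *Let $0<\alpha<1$, $\lambda>0$ and $K\ge1$.*

*(1) The coefficients are real, and $\mathbf A(t,x)$ is symmetric with $\mathbf A(t,x)\ge\lambda I$.*

*(2) There is a measure $\mu\ge0$ on $\mathbb R^d$ with $\int\langle\eta\rangle^{1+\alpha}d\mu\le K$ such that each $h\in\{\mathbf A,\mathbf b,\mathbf c,q\}$ has the form*
$$
h(t,x)=\int e^{i\eta\cdot x}\,\hat h(t,\eta)\,\mu(d\eta),
$$
*with Borel densities satisfying $|\hat{\mathbf A}|,|\hat{\mathbf b}|\le1$ and $|\hat{\mathbf c}|,|\hat q|\le\langle\eta\rangle$.*

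The ReLU Barron space $\mathcal B$ and the spectral Barron spaces $\mathcal F_s$ are defined in Section 2.1. For time-independent coefficients, condition (2) says that $\mathbf A,\mathbf b\in\mathcal F_{1+\alpha}(\mathbb R^d)$ and $\mathbf c,q\in\mathcal F_\alpha(\mathbb R^d)$.

**Definition 1.** *Let $G$ be the Green's function of $\mathcal P$, and put $S(t,s)g(x)=\int G(t,x,s,y)g(y)\,dy$. The solution of (1) is*
$$
u(t,\cdot)=S(t,0)g+\int_0^tS(t,s)f(s,\cdot)\,ds. \tag{2}
$$

This is the usual weak solution; see Section 2.2. Let $B_R=\{|x|\le R\}$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $R>0$. There is a constant $C=C(\lambda,K,\alpha,T,R)$, independent of $d$, such that for all $g\in\mathcal B(\mathbb R^d)$, all Borel $f$ with $\int_0^T\|f(s,\cdot)\|_{\mathcal B(\mathbb R^d)}ds<\infty$, and all $t\le T$,*
$$
\|u(t,\cdot)\|_{\mathcal B(B_R)}\le C\Big(\|g\|_{\mathcal B(\mathbb R^d)}+\int_0^t\|f(s,\cdot)\|_{\mathcal B(\mathbb R^d)}\,ds\Big). \tag{3}
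$$

The sources considered in [S] are included, since $\|f(s,\cdot)\|_{\mathcal B(\mathbb R^d)}\le(1+s)\|f\|_{\mathcal B((0,T)\times\mathbb R^d)}$.

**Corollary 1.** *Let $Q$ be the right-hand side of (3). For real data and every $m\ge1$, there is a two-layer ReLU network $u_m$ with $m$ neurons such that*
$$
\sup_{B_R}|u(t,\cdot)-u_m|\le4(1+R)\,Q\,m^{-1/2}.
$$

**Theorem 2.** *Suppose that Assumption 1 holds, and let $0<\vartheta\le2$. With $C=C(\lambda,K,\alpha,T,R,\vartheta)$,*
$$
\|S(t,s)g\|_{\mathcal F_2(B_R)}\le C(t-s)^{-1+\vartheta/2}\|g\|_{\mathcal F_\vartheta(\mathbb R^d)},\qquad0\le s<t\le T.
$$

**Remark 1.** The use of the operator norm matters. For every $M>0$, the matrix $\mathbf A=\exp\big(\frac Md\sum_j\cos x_j\big)I$ satisfies Assumption 1 with $\lambda=e^{-M}$ and $K=e^{4M}$ in all dimensions. The entrywise or Frobenius norm would cost a factor $d$ or $\sqrt d$. Operators in nondivergence form are covered by taking $\mathbf c=\operatorname{div}\mathbf A$. Balls with other centers are covered by translation, which preserves Assumption 1.

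**Remark 2** (Comparison with Ji & Wang, 2026)**.** Their Theorem 2.1 is the closest earlier result. It requires a diffusion matrix of spectral order greater than $4$ that is continuous in time and has a limit at spatial infinity, and Cauchy data of order greater than $3$. It gains one derivative on the source, and it gives no control of the constant in terms of $d$ or of the norm of the coefficient.

We need order greater than $1$, allow ReLU data, and obtain a constant that is uniform over the coefficient class and over $d$. On the other hand, their estimate is global in space and does not require one measure $\mu$ for all times.

### 1.3 Sharpness of the estimates

**Theorem 3.**

*(i) In every dimension there is an operator with bounded, uniformly continuous, uniformly elliptic $\mathbf A(x)$ and no lower-order terms such that, for $g=e^{-|x|^2}$ and $f=0$, the solution is continuous but $u(t,\cdot)\notin\mathcal B(B_R)$ for each $t>0$ and all large $R$. Moreover, $\mathbf A\in\mathcal F_s(\mathbb R^d)$ for every $s<1$.*

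*(ii) Estimate (3) fails for $\alpha=0$, already when $d=2$.*

*(iii) Under Assumption 1, $u(t,\cdot)$ need not belong to $\mathcal B(\mathbb R^d)$.*

Example (i) satisfies all hypotheses of [S, Theorem 1] and violates its conclusion. The gap is in [S, Lemma 2]: inserting piecewise constant coefficients into a Gaussian kernel does not enforce the transmission conditions between cells. We use no result of [S]. Theorem 3 is proved in Appendix H.

## 2 Preliminaries

### 2.1 Barron space

Let $\sigma(y)=\max(y,0)$ and $\mathbb S=\{(w,b):|w|+|b|=1\}$. For $v:\Omega\to\mathbb C$ and $s\ge0$, define
$$
\|v\|_{\mathcal B(\Omega)}=\inf\Big\{|\pi|(\mathbb S):v=\int_{\mathbb S}\sigma(w\cdot x+b)\,d\pi\text{ on }\Omega\Big\},
$$
$$
\|v\|_{\mathcal F_s(\Omega)}=\inf\Big\{\int\langle\xi\rangle^sd|\nu|:v=\int e^{i\xi\cdot x}d\nu\text{ on }\Omega\Big\},
$$
where $\pi$ and $\nu$ are complex measures. By homogeneity, the first is the norm of [S], with the Euclidean norm on $w$. We use three elementary facts.

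**(B1)** The unit balls of $\mathcal B(B_R)$ and $\mathcal F_2(B_R)$ are closed under pointwise limits, because the representing measures are tight. In particular, both norms obey Minkowski's integral inequality.

**(B2)** The norms $\mathcal F_s$ are submultiplicative. If $\varphi$ is smooth and $|w|\le1$, a one-dimensional cutoff gives $\|\varphi(w\cdot x)\|_{\mathcal F_2(B_R)}\le C(\varphi,R)$.

**(B3)** For $\Phi\in C^2(\mathbb R)$ and $W\in\mathbb R^d$, Taylor's formula with integral remainder gives
$$
\|\Phi(W\cdot x+b)\|_{\mathcal B(B_R)}\le|\Phi(b)|+2|W||\Phi'(b)|+(1+R)|W|\int_{|y|\le R|W|}|\Phi''(b+y)|\,dy.
$$
Taking $\Phi(y)=e^{iy}$ shows that $\|v\|_{\mathcal B(B_R)}\le C(R)\|v\|_{\mathcal F_2(B_R)}$.

### 2.2 Green's functions

We use the following results of Aronson (1968) and Aronson & Serrin (1967). A uniformly parabolic operator (1) with bounded measurable coefficients has a Green's function satisfying
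$$
0\le G(t,x,s,y)\le c\,(t-s)^{-d/2}e^{-|x-y|^2/(c(t-s))}.
$$
For data of at most exponential growth, (2) is the unique weak solution of at most exponential growth. Weak solutions satisfy local energy estimates and interior Hölder estimates. The constants in these statements depend only on $d,T,\lambda$, the bounds on the coefficients and, for local estimates, the cylinders involved. We use them only qualitatively.

## 3 Proof of the main theorem

This section states the intermediate results and deduces Theorems 1 and 2 from them. Their proofs are in Appendices B–G.

The value $u(t,x)$ is the value at the origin of the solution with translated coefficients and data. We show that this value depends holomorphically on the low Fourier modes of the coefficients, on a complex neighborhood whose size is independent of $d$. The main obstacle is that the heat kernel with a nonreal diffusivity has total mass exponential in $d$. We overcome it by letting the neighborhood shrink with time.

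Several ingredients have precedents.

- Freezing coefficients goes back to Levi, and Ji & Wang (2026) use it in spectral Barron spaces.
- The heat flow of a neuron is treated by E & Wojtowytsch (2022).
- Splitting off a small high-frequency part is standard in proofs of Wiener's lemma (Newman, 1975).
- Treating translations as parameters is the device of Angenent (1990).
- Lemma 3 combines Gaussian integration by parts, used for Hilbert–Schmidt estimates by Priola & Zambotti (2000), with the better behavior of holomorphic functions in complex tangential directions (Stein, 1973).

### 3.1 Approximating the parabolic equations

Call $\partial_t-\mathcal L$ *trigonometric with constants $(\lambda,K)$* if
$$
\mathcal L=\mathbf A:D^2+\beta\cdot D+\beta^0,\qquad(\mathbf A,\beta,\beta^0)(t,x)=\sum_{\eta\in\Gamma}(A_\eta,\beta_\eta,\beta^0_\eta)(t)\,e^{i\eta\cdot x},
$$
where $\Gamma=\delta\mathbb Z^d$ for some $\delta>0$, Assumption 1(1) holds, and
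$$
|A_\eta|\le\mu_\eta,\qquad|\beta_\eta|+|\beta_\eta^0|\le\langle\eta\rangle\mu_\eta,\qquad\sum_\eta\langle\eta\rangle^{1+\alpha}\mu_\eta\le K \tag{4}
$$
for an even, finitely supported sequence $\mu_\eta$.

**Lemma 1.** *Under Assumption 1 there are trigonometric operators with constants $(\lambda/2,64K)$ whose solution operators satisfy $S_\delta(t,s)g\to S(t,s)g$ pointwise as $\delta\to0$, for every continuous $g$ of at most linear growth.*

In Sections 3.2–3.3 and Appendices C–G the operator is trigonometric, and we rename its constants $(\lambda,K)$.

### 3.2 Barron norm estimates for the approximated equations

Let $L\ge2$ be a frequency cutoff, to be fixed below. Put $\Gamma_L=\{\eta:\mu_\eta>0,\ |\eta|\le L\}$ and $r_0=L^{-2}$. For $\omega\in\mathbb C^{\Gamma_L}$, $z\in\mathbb C^d$ and $y\in\mathbb R^d$, define
$$
\|\omega\|=\sum_{\Gamma_L}\mu_\eta|\omega_\eta|,\qquad(T_z\omega)_\eta=e^{i\eta\cdot z}\omega_\eta,\qquad V(y)=\sum_{\Gamma_L}\frac{\mu_\eta}{\langle\eta\rangle}\big(\cosh(\eta\cdot y)-1\big).
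$$
With $\mathbf 1=(1,\dots,1)$ and $0<r\le r_0$, let
$$
\Omega_r=\big\{\omega:V(\operatorname{Im}z)+\|\omega-T_z\mathbf 1\|<r\text{ for some }z\in\mathbb C^d\big\}.
$$
This set is open and invariant under $T_x$ for real $x$. It contains the open $r$-ball around each $T_x\mathbf 1$, and the $(r-r')$-neighborhood of $\Omega_{r'}$ for $r'<r$.

Conversely, with $C_1=1+\sqrt{2K+4}$,
$$
\text{each }\omega\in\Omega_r\text{ satisfies }\|\omega-T_x\mathbf 1\|\le C_1\sqrt r\text{ for some }x\in\mathbb R^d. \tag{5}
$$
Indeed, let $z=x+iy$ be as in the definition. Since $\mu$ is even, the Cauchy–Schwarz inequality gives
$$
\|T_z\mathbf 1-T_x\mathbf 1\|^2=\Big(\sum\mu_\eta\sinh|\eta\cdot y|\Big)^2\le V(y)\sum\mu_\eta\langle\eta\rangle\big(\cosh(\eta\cdot y)+1\big)\le r(2K+4).
$$

For $\Psi$ holomorphic on $\Omega_r$, we write $\|\Psi\|_r=\sup_{\Omega_r}|\Psi|$. The next lemma converts holomorphy into a Barron bound.

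**Lemma 2.** *We have $\|x\mapsto\Psi(T_x\mathbf 1)\|_{\mathcal F_2(B_R)}\le C(K,L,r,R)\|\Psi\|_r$.*

Let $p(\xi)$ be a continuous symbol of polynomial growth. We define $p(\partial)\Psi(\omega)$ by applying the Fourier multiplier $p(-iD_x)$ to the periodic function $x\mapsto\Psi(T_x\omega)$ and setting $x=0$. The result is holomorphic in $\omega$. For $r'\le r$, set
$$
[p]_{r,r'}=\sup\big\{\|p(\partial+\zeta)\Psi\|_{r'}:\zeta\in\mathbb R^d,\ \|\Psi\|_r\le1\big\}.
$$
This quantity is invariant under translations of $p$, and $[p_1p_2]_{r,r''}\le[p_1]_{r,r'}[p_2]_{r',r''}$. For a matrix $M$ we write $M[\xi]=\sum M_{ij}\xi_i\xi_j$.

**Lemma 3.** *Let $\tau>0$ and $0<r'<r\le r_0$. For real symmetric $B\ge0$, $v\in\mathbb C^d$ and $M\in\mathbb C^{d\times d}$,*
$$
[e^{-B[\xi]}]_{r,r}\le1,\qquad[(v\cdot\xi)e^{-\tau|\xi|^2}]_{r,r}\le|v|\tau^{-1/2},
$$
$$
\big[M[\xi]e^{-\tau|\xi|^2}\big]_{r,r'}\le C_0|M|\Big(\frac1\tau+\frac1{\sqrt{\tau(r-r')}}\Big). \tag{6}
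$$
*Here $C_0\ge1$ depends only on $K$, and not on $L$.*

We now fix the parameters. Put
$$
r(t)=\tfrac12L^{-2}e^{-\gamma t},\qquad\mu_*=r(T)^{1/2}.
$$
Choose first $\gamma=\gamma(\lambda,K)$, and then $L=L(\lambda,K,\alpha,T)$, so large that
$$
C_0C_1\sqrt{\frac8{\lambda\gamma}}\le\frac1{8e},\qquad\frac{4C_0C_1}{\lambda L}\le\frac1{8e},\qquad KL^{-1-\alpha}\le\mu_*. \tag{7}
$$
The last condition can be met because $\alpha>0$. It follows that
$$
\sum_{|\eta|>L}\mu_\eta\le\mu_*,\qquad2\mu_*+C_1/L\le\lambda/2. \tag{8}
$$

**Proposition 1.** *Let $0<\vartheta\le2$, let $\xi_0,w\in\mathbb R^d$ with $|w|\le1$, and let $g(x)=e^{(w+i\xi_0)\cdot x}\Psi(T_x\mathbf 1)$. Then*
$$
\|S(t,s)g\|_{\mathcal F_2(B_R)}\le C(t-s)^{-1+\vartheta/2}\langle\xi_0\rangle^\vartheta\|\Psi\|_{r_0}.
$$

### 3.3 Comparison estimates

We compare the evolution of a neuron with its evolution under a frozen Gaussian kernel. Fix $s<t$, $|w|=1$ and $b\le0$. Let $N=\max(L,(t-s)^{-1/2})$, and let $\mathbf A^{\le N}$ be the part of $\mathbf A$ with frequencies $|\eta|\le N$. Define
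$$
a(t',x)=\int_s^{t'}\mathbf A^{\le N}(t'',x)[w]\,dt'',\qquad\sigma_a(y)=\mathbb E\,\sigma(y+\sqrt{2a}\,Z),
$$
where $Z$ is standard normal.

**Proposition 2.** *We have $\|\sigma_{a(t,x)}(w\cdot x+b)\|_{\mathcal B(B_R)}\le C(1+|b|)$.*

**Proposition 3.** *We have $\|S(t,s)[\sigma(w\cdot x+b)]-\sigma_{a(t,x)}(w\cdot x+b)\|_{\mathcal F_2(B_R)}\le C$.*

### 3.4 Proof of Theorems 1 and 2

*Proof.* First let the operator be trigonometric. We claim that
$$
\|S(t,s)[\sigma(w\cdot x+b)]\|_{\mathcal B(B_R)}\le C(|w|+|b|)\quad\text{for all }w,b. \tag{9}
$$
For $w\ne0$ and $b\le0$, this follows from homogeneity, Propositions 2 and 3, and (B3). Constant data are covered by Proposition 1 with $\vartheta=2$. For $b>0$, the identity
$$
\sigma(y+b)=\sigma(-y-b)+\sigma(y)-\sigma(-y)+b
$$
reduces (9) to these cases. Proposition 1 also gives
$$
\|S(t,s)e^{i\xi_0\cdot x}\|_{\mathcal F_2(B_R)}\le C(t-s)^{-1+\vartheta/2}\langle\xi_0\rangle^\vartheta. \tag{10}
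$$

By Lemma 1 and (B1), estimates (9) and (10) hold for every operator satisfying Assumption 1. We integrate them against representing measures of the data; the Gaussian bound justifies Fubini's theorem. From (10) we obtain Theorem 2. From (9) we obtain $\|S(t,s)g\|_{\mathcal B(B_R)}\le C\|g\|_{\mathcal B(\mathbb R^d)}$, and Theorem 1 follows from (2). ∎

*Proof of Corollary 1.* Represent $u(t,\cdot)$ on $B_R$ by a signed measure $\pi$ of mass at most $Q$. Sample $m$ independent neurons from $|\pi|/|\pi|(\mathbb S)$ and form the corresponding signed average. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), the expected uniform error is at most
$$
4Q\,\mathbb E\sup_{x\in B_R}\Big|\frac1m\sum_j\epsilon_j(w_j\cdot x+b_j)\Big|\le4Q(1+R)m^{-1/2},
$$
where the $\epsilon_j$ are independent random signs. ∎

## 4 Conclusion and future works

Parabolic equations with large variable coefficients propagate ReLU Barron regularity to Euclidean balls with no dependence on the dimension, and the condition $\alpha>0$ is sharp. Three questions remain open here.

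- Our constant grows very rapidly with $K/\lambda$, $T$ and $R$, and we do not know its true size.
- Because of the growth in $T$, integration in time does not yield an elliptic estimate. We make no claim about the elliptic problem.
- Lemma 2 uses the Euclidean geometry, so our results give no dimension-free bound on the cube $[0,1]^d$.

## A Notation and dependence of the constants

We write $D$ for the spatial gradient and $M:D^2=\sum M_{ij}D_iD_j$. The dot product is bilinear, also for complex vectors. The letter $Z$ denotes a standard Gaussian variable or vector, and $*$ denotes convolution on the lattice.

Unless other arguments are displayed, $C$ depends only on $\lambda,K,\alpha,T,R$ and, where it occurs, $\vartheta$. It may therefore depend on $\gamma$, $L$ and $\mu_*$. It never depends on $d$, on $\Gamma$, or on the number of Fourier modes.

## B Proof of Lemma 1

Write $\mathcal P=\partial_t-\mathcal L$, with $\beta=\operatorname{div}\mathbf A+\mathbf b-\mathbf c$ and $\beta^0=\operatorname{div}\mathbf b-q$. The densities satisfy $|\hat\beta|+|\hat\beta^0|\le4\langle\eta\rangle$.

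Let $\delta\sqrt d\le1$ and $\Lambda(\eta)=\prod_j(1-|\eta_j|/\delta)_+$. In $\mathbf A,\beta,\beta^0$, replace $e^{i\eta\cdot x}$ by
$$
\sum_{\kappa\in\delta\mathbb Z^d}\Lambda(\kappa-\eta)e^{i\kappa\cdot x}=\sum_{y\in x+(2\pi/\delta)\mathbb Z^d}e^{i\eta\cdot y}\prod_j\Big(\frac{\sin(\delta y_j/2)}{\delta y_j/2}\Big)^2.
$$
The equality is Poisson's summation formula. On each side the weights are nonnegative and sum to one. The right side shows that the new coefficients are convex combinations of values of the old ones, so Assumption 1(1) is preserved.

On the left side only $|\kappa-\eta|\le\delta\sqrt d$ occurs, so $\langle\kappa\rangle$ and $\langle\eta\rangle$ agree within a factor $2$. Thus $\mu'_\kappa=\int\Lambda(\kappa-\eta)\,d\mu$ satisfies $\sum\langle\kappa\rangle^{1+\alpha}\mu'_\kappa\le4K$.

Now discard the modes $|\kappa|>1/\delta$. This changes $\mathbf A$ by at most $4K\delta$, which is at most $\lambda/2$ for small $\delta$. Then (4) holds with constant $64K$ for $\mu_\kappa=8(\mu'_\kappa+\mu'_{-\kappa})1_{|\kappa|\le1/\delta}$.

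By the moment condition, the new $\mathbf A$, $\operatorname{div}\mathbf A$, $\beta$ and $\beta^0$ are uniformly bounded and converge locally uniformly to the old ones. Hence the estimates of Section 2.2 are uniform in $\delta$, and $|S_\delta(t,s)g|\le c\langle x\rangle$. Every sequence $\delta\to0$ has a subsequence along which these solutions converge locally uniformly for $t>s$, with gradients converging weakly in $L^2_{\rm loc}$. The limit is a weak solution for $\mathcal P$ with initial value $g$. By uniqueness it equals $S(t,s)g$. ∎

## C Proof of Lemma 2

Let $\|\Psi\|_r\le1$. All sums over $\eta$ are over $\Gamma_L$, and norms of functions of $x$ are in $\mathcal F_2(B_R)$.

The matrix $\Sigma=\sum\mu_\eta\,\eta\otimes\eta$ has trace at most $KL^2$. Let $P$ be the orthogonal projection onto its top $m$ eigenvectors, with $P=I$ if $d\le m$. The integer $m>(4KLR/r)^2$ is chosen below. Put $\eta''=(I-P)\eta$ and $\Sigma''=(I-P)\Sigma$. Then $|\Sigma''|\le KL^2/m$, so for $x\in B_R$,
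$$
\sum_\eta\mu_\eta|\eta''\cdot x|\le\frac{KLR}{\sqrt m}<\frac r4,\qquad\sum_{\eta,\kappa}\mu_\eta\mu_\kappa|\eta''\cdot\kappa''|\le K\big(\operatorname{tr}\Sigma''^2\big)^{1/2}\le\frac{K^2L^2}{\sqrt m}. \tag{11}
$$

**Expansion in the remaining directions.** If $|\operatorname{Im}z|<r/(4KL)$, then $T_z$ has norm at most $2$ and $\|T_z\mathbf 1-T_{\operatorname{Re}z}\mathbf 1\|\le r/2$. Thus $\Psi(T_z(\mathbf 1+h))$ is holomorphic and bounded by $1$ for such $z$ and for $\|h\|<r/4$. Expand it in $h$, and set $z=Px$ and $h_\eta=e^{i\eta''\cdot x}-1$. This is allowed by (11), and gives
$$
\Psi(T_x\mathbf 1)=\sum_{n\ge0}\ \sum_{\eta_1,\dots,\eta_n}c_{\eta_1\dots\eta_n}(Px)\prod_{j=1}^n\mu_{\eta_j}\big(e^{i\eta_j''\cdot x}-1\big).
$$
Here $n!\,c_{\eta_1\dots\eta_n}(z)$ is the $n$-th derivative at $h=0$ along the unit vectors $1_{\{\eta_j\}}/\mu_{\eta_j}$. Cauchy's estimate on a polydisc of radius $r/(4n)$ gives $|c_{\eta_1\dots\eta_n}(z)|\le(4e/r)^n$ on the tube $|\operatorname{Im}z|<r/(4KL)$.

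The range of $P$ has dimension at most $m$. Cauchy's estimates in $z$, a cutoff, and Fourier inversion in that range give
$$
\|c_{\eta_1\dots\eta_n}(Px)\|\le C(m,K,L,r,R)(4e/r)^n.
$$
It remains to bound $\sum_n(4e/r)^nI_n$, where
$$
I_n=\sum_{\eta_1,\dots,\eta_n}\mu_{\eta_1}\cdots\mu_{\eta_n}\Big\|\prod_j\big(e^{i\eta_j''\cdot x}-1\big)\Big\|.
$$
We have $I_{n+n'}\le I_nI_{n'}$ and $I_1\le2K(1+L)^2$. So it suffices to find one $n$ and one $m$, depending only on $K,L,r,R$, for which $I_n\le(r/8e)^n$.

**Products of nearly orthogonal factors.** We use the identities
$$
e^{iy}-1=iy\int_0^1e^{i\theta y}d\theta,\qquad n!\,y_1\cdots y_n=2^{-n}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\Big(\sum_j\epsilon_jy_j\Big)^n.
$$
Since $\|v\cdot x\|\le C(R)|v|$ by (B2), they give
$$
\Big\|\prod_j\big(e^{i\eta_j''\cdot x}-1\big)\Big\|\le\frac{C(L,R)^n}{n!}\max_\epsilon\Big|\sum_j\epsilon_j\eta_j''\Big|^n.
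$$
The length of each signed sum is at most $nL$. It is at most $2L\sqrt n$ unless $\sum_{i\ne j}|\eta_i''\cdot\eta_j''|>3nL^2$. By (11) and Markov's inequality, the exceptional tuples have $\mu^{\otimes n}$-mass at most $nK^n/\sqrt m$. Therefore
$$
I_n\le\frac{C_2^n}{n!}\Big((2\sqrt n)^n+\frac{n^{n+1}}{\sqrt m}\Big),\qquad C_2=C_2(K,L,R).
$$
Choose $n$ with $2(2C_2\sqrt n)^n/n!\le(r/8e)^n$, and then $m\ge n^{2n+2}$. ∎

## D Proof of Lemma 3

Let $\|\Psi\|_r\le1$, fix $\omega$ and $\zeta$, and put $\phi(x)=e^{i\zeta\cdot x}\Psi(T_x\omega)$. Then $|\phi|\le1$ and
$$
e^{-B[\partial+\zeta]}\Psi(\omega)=\mathbb E\,\phi(\sqrt{2B}\,Z).
$$
This proves the first bound. The second follows by one Gaussian integration by parts.

For (6) we may take $M$ real with $|M|\le1$. We must estimate $\mathbb E\,M:D^2\phi(\sqrt{2\tau}Z)$ for $\omega\in\Omega_{r'}$. Choose $z$, with $y=\operatorname{Im}z$, such that $V(y)+\|\omega-T_z\mathbf 1\|<r'$. For $v\in\mathbb R^d$, set
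$$
W(v)=V(y+v)+\|T_{iv}(\omega-T_z\mathbf 1)\|.
$$
Then $W(0)<r'$. If $W(v)<r$, then $T_{x+iv}\omega\in\Omega_r$ for all real $x$. Since $\mu$ is even,
$$
W(v)-W(0)=\sum_{\Gamma_L}\nu_\eta(e^{-\eta\cdot v}-1),\qquad\nu_\eta=\mu_\eta\Big(\frac{e^{-\eta\cdot y}}{\langle\eta\rangle}+|\omega_\eta-e^{i\eta\cdot z}|\Big),
$$
and
$$
\sum\nu_\eta|\eta|^2\le K+L^2W(0)\le K+1.
$$

Let $\Pi$ be the orthogonal projection onto the complement of the span of $\zeta$ and $\sum\nu_\eta\eta$. The matrix $M'=(I-\Pi)M$ has rank at most two. Two integrations by parts give
$$
\big|\mathbb E\,M':D^2\phi(\sqrt{2\tau}Z)\big|\le\frac1{2\tau}\mathbb E\big|M'[Z]-\operatorname{tr}M'\big|\le\frac1\tau.
$$
For the other part we integrate by parts only once:
$$
\mathbb E\,(\Pi M):D^2\phi(\sqrt{2\tau}Z)=(2\tau)^{-1/2}\,\mathbb E\,v\cdot D\phi(\sqrt{2\tau}Z),\qquad v=\Pi MZ.
$$

Put $\Delta=r-r'$ and $Q(v)=\sum\nu_\eta(\eta\cdot v)^2e^{|\eta\cdot v|/L}$. For $v$ in the range of $\Pi$, the linear term of $W$ vanishes. Hence $W(\theta v)-W(0)\le\theta^2Q(v)$ for real $|\theta|\le1/L$.

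Since also $v\perp\zeta$, for each real $x$ the function $\theta\mapsto\phi(x+\theta v)$ is holomorphic and bounded by $1$ on the disc of radius $\min(1/L,\sqrt{\Delta/Q(v)})$. Cauchy's estimate gives
$$
\sup_x|v\cdot D\phi(x)|\le L+\sqrt{Q(v)/\Delta}.
$$
Finally, $L\le\Delta^{-1/2}$. Each $\eta\cdot\Pi MZ$ is a centered Gaussian of variance at most $|\eta|^2\le L^2$, so $\mathbb EQ(v)\le c(K+1)$ with an absolute constant $c$. This proves (6). ∎

## E Proof of Proposition 1

Conjugating $\mathcal L$ by $e^{w\cdot x}$ replaces $\beta$ by $\beta+2\mathbf Aw$ and $\beta^0$ by $\beta^0+\beta\cdot w+\mathbf A[w]$. By (B2), it therefore suffices to treat $w=0$ under the weaker bound $|\beta_\eta|+|\beta^0_\eta|\le5\langle\eta\rangle\mu_\eta$. Let $\|\Psi\|_{r_0}\le1$.

Let $\mathcal Q$ consist of the symbols $1$, $v\cdot\xi$ and $M[\xi]$, with complex $|v|,|M|\le1$. For $\ell\in\mathcal Q$ and holomorphic $\Phi$,
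$$
\|\ell(\partial)\Phi\|_{r'}\le C(K,L,r-r')\|\Phi\|_r. \tag{12}
$$
Indeed, $\partial=\sum_\eta\eta\,\omega_\eta\,\partial/\partial\omega_\eta$. By Cauchy's estimates, the first and second partial derivatives of $\Phi$ on $\Omega_{r'}$ are at most $\mu_\eta\|\Phi\|_r/(r-r')$ and $4\mu_\eta\mu_{\eta'}\|\Phi\|_r/(r-r')^2$. Moreover $\|\omega\|\le K+C_1$ by (5).

**Step 1: the equation with parameters.** For $\omega\in\Omega_{r_0}$ and $\theta\in\mathbb R^d$, let
$$
\chi_\eta=\omega_\eta\quad(|\eta|\le L),\qquad\chi_\eta=e^{i\eta\cdot\theta}\quad(|\eta|>L).
$$
Write $a_\eta(\xi)=A_\eta[\xi]$ and $j_\eta(\xi)=i\beta_\eta\cdot\xi+\beta_\eta^0$. Consider
$$
\partial_t\phi=\sum_\eta\chi_\eta e^{i\eta\cdot x}(j_\eta-a_\eta)(-iD)\phi,\qquad\phi(s,x)=e^{i\xi_0\cdot(\theta+x)}\Psi(T_x\omega). \tag{13}
$$
By (5) and (8), the leading matrix is everywhere within $\lambda/2$ of a value of $\mathbf A$, so it is coercive. After removing the factor $e^{i\xi_0\cdot(\theta+x)}$, the problem is periodic in $x$ and $\theta$.

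The Galerkin method and the energy estimates in all Sobolev spaces of the torus give a unique solution $\phi(t,x;\omega,\theta)$. It is holomorphic in $\omega$. All its $(x,\theta)$-derivatives are bounded and Lipschitz in $t$, locally uniformly in $\omega$. These qualitative bounds may depend on $d$.

By uniqueness, $\phi(t,x;\omega,\theta)=\phi(t,0;T_x\omega,\theta+x)$. Expanding in $\theta$ gives
$$
\phi(t,x;\omega,\theta)=\sum_{\zeta\in\xi_0+\Gamma}e^{i\zeta\cdot(\theta+x)}U_\zeta(t,T_x\omega), \tag{14}
$$
with $U_\zeta(t,\cdot)$ holomorphic on $\Omega_{r_0}$. Define
$$
Y_\zeta(t)=\sup_{\ell\in\mathcal Q}\|\ell(\partial+\zeta)U_\zeta(t)\|_{r(t)},\qquad Y(t)=\sum_\zeta Y_\zeta(t).
$$
The function $Y$ is lower semicontinuous. It is bounded because $\Omega_{r_0/2}$ is relatively compact in $\Omega_{r_0}$. We now bound it independently of $d$.

**Step 2: the frozen kernel.** Fix $s\le t'<t$ and let $\tau=t-t'$. For $\omega\in\Omega_{r(t)}$, put
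$$
B=\sum_\eta\chi_\eta\int_{t'}^tA_\eta,\qquad E_{t'}(\xi)=e^{-B[\xi]}.
$$
Define sequences on $\Gamma$ by
$$
m_\kappa=1_{\kappa=0}+\mu_*^{-1}\mu_\kappa1_{|\kappa|>L},\qquad\varrho=\sum_{k\ge0}4^{-k}m^{*k}.
$$
Both have sum at most $2$, and $m*\varrho\le4\varrho$. For a symbol $p=\sum_\kappa e^{i\kappa\cdot\theta}p_\kappa(\xi;\omega)$, we write $p\prec c$ if
$$
[p_\kappa(\cdot\,;\omega)]_{r(t'),r(t)}\le c\,\varrho_\kappa\quad\text{for every }\kappa\text{ and every fixed }\omega\in\Omega_{r(t)}.
$$

Take $x$ as in (5), and let $B_0=\int_{t'}^t\mathbf A^{\le L}(t'',x)\,dt''$. This matrix is real and symmetric, and
$$
B=B_0+\sum_\kappa e^{i\kappa\cdot\theta}H_\kappa,\qquad\tfrac12\lambda\tau I\le B_0\le K\tau I,\qquad|H_\kappa|\le C_1\tau\sqrt{r(t)}\,m_\kappa.
$$
Consequently,
$$
E_{t'}=e^{-\lambda\tau|\xi|^2/4}\cdot e^{-(B_0-\lambda\tau I/2)[\xi]}\cdot\sum_{k\ge0}\frac{(-1)^k}{k!}\Big(\sum_\kappa e^{i\kappa\cdot\theta}H_\kappa[\xi]\Big)^ke^{-\lambda\tau|\xi|^2/4}. \tag{15}
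$$
The series converges absolutely and boundedly in $\xi$, since $\sum|H_\kappa|\le\lambda\tau/4$ by (7).

Let $\Delta=(r(t')-r(t))/2$, so that $\Delta\ge\gamma\tau r(t)/2$. In the $k$-th term, give each of the $k$ quadratic factors the Gaussian $e^{-\lambda\tau|\xi|^2/(4k)}$ and a loss of radius $\Delta/k$. By (6) and (7), a factor with index $\kappa$ has norm at most
$$
C_0C_1k\,m_\kappa\Big(\frac{4\sqrt{r(t)}}\lambda+\sqrt{\frac8{\lambda\gamma}}\Big)\le\frac{k\,m_\kappa}{4e}.
$$
Since $k^k\le e^kk!$, the $\kappa$-th Fourier coefficient of the series has norm at most $\varrho_\kappa$, from radius $r(t')$ to radius $r(t')-\Delta$. The middle factor in (15) is a contraction.

The first factor in (15), together with the remaining loss $\Delta\ge\gamma\tau r(T)/2$, absorbs one quadratic form at cost $C\tau^{-1}$ and up to two linear forms at cost $C\tau^{-1/2}$ each. Thus, for $\ell\in\mathcal Q$ and $p=\ell E_{t'}$,
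$$
E_{t'}\prec1,\qquad(v\cdot\xi)E_{t'}\prec C|v|\tau^{-1/2},\qquad p\prec C\tau^{-1}. \tag{16}
$$

Next, $\eta\cdot\nabla_\xi p=(\eta\cdot\nabla\ell-2\ell\,B\eta\cdot\xi)E_{t'}$, and the Fourier coefficients of $B$ are bounded by $C\tau m_\kappa$. Since $m*\varrho\le4\varrho$, it follows that $\eta\cdot\nabla_\xi p\prec C|\eta|\tau^{-1/2}$. Translation invariance of $[\,\cdot\,]$ now gives
$$
p(\cdot+\eta)-p\prec C\min(\tau^{-1},|\eta|\tau^{-1/2})\le C|\eta|^\alpha\tau^{-1+\alpha/2}. \tag{17}
$$

**Step 3: a Volterra inequality.** Fix $\omega\in\Omega_{r(t)}$. Differentiate $(\ell E_{t'})(-iD)\phi(t',0)$ in $t'$ and use (13). This gives
$$
\ell(-iD)\phi(t,0)=(\ell E_s)(-iD)\phi(s,0)+\int_s^t\sum_\eta\chi_\eta R_\eta(-iD)\phi(t',0)\,dt', \tag{18}
$$
where, with $p=\ell E_{t'}$,
$$
R_\eta=\big(p(\cdot+\eta)-p\big)(j_\eta-a_\eta)+(j_\eta E_{t'})\,\ell.
$$

Insert (14) and compare the coefficients of $e^{i\zeta\cdot\theta}$. In each product in $R_\eta$, let the right factor act first, so that its result is controlled by $Y_{\zeta'}(t')$. Estimate the left factor by (16) or (17). In (17), use the bound $|\eta|\tau^{-1/2}$ against $a_\eta$ and the bound $|\eta|^\alpha\tau^{-1+\alpha/2}$ against $j_\eta$. The $\zeta$-th coefficient of $R_\eta(-iD)\phi(t',0)$ is then at most
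$$
C\tau^{-1+\alpha/2}\langle\eta\rangle^{1+\alpha}\mu_\eta\sum_\kappa\varrho_\kappa Y_{\zeta-\kappa}(t'),
$$
uniformly in $\omega$ and $\ell$.

The low modes satisfy $\sum_{\Gamma_L}\langle\eta\rangle^{1+\alpha}\mu_\eta|\chi_\eta|\le(1+L)^2\|\omega\|\le C$. For a high mode, multiplication by $\chi_\eta$ only shifts $\zeta$ by $\eta$.

By (16), the $\zeta$-th coefficient of the initial term in (18) is at most $C(t-s)^{-1}\varrho_{\zeta-\xi_0}$. It is also at most $C\langle\xi_0\rangle^2\varrho_{\zeta-\xi_0}$, by $E_s\prec1$, (12) and $r(s)\le r_0/2$.

Take the supremum over $\omega$ and $\ell$, and then sum over $\zeta$. We obtain
$$
Y(t)\le C(t-s)^{-1+\vartheta/2}\langle\xi_0\rangle^\vartheta+C\int_s^t(t-t')^{-1+\alpha/2}Y(t')\,dt'.
$$
The singular Gronwall inequality (Henry, 1981, Lemma 7.1.1) yields $Y(t)\le C(t-s)^{-1+\vartheta/2}\langle\xi_0\rangle^\vartheta$.

**Step 4: the Barron norm.** For $\zeta\ne0$, let $v=\zeta/|\zeta|$. Then
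$$
|\zeta|^2=\big(v\cdot(\partial+\zeta)\big)^2-2(v\cdot\partial)\big(v\cdot(\partial+\zeta)\big)+(v\cdot\partial)^2.
$$
By (12), $\langle\zeta\rangle^2\|U_\zeta(t)\|_{r(T)/2}\le CY_\zeta(t)$, and this also holds for $\zeta=0$. At $(\omega,\theta)=(\mathbf 1,0)$, problem (13) is the original one, so
$$
S(t,s)g=\sum_\zeta e^{i\zeta\cdot x}U_\zeta(t,T_x\mathbf 1).
$$
Lemma 2 and (B2) give $\|S(t,s)g\|_{\mathcal F_2(B_R)}\le CY(t)$. ∎

## F Proof of Proposition 2

Put $\tau=t-s$ and $\varepsilon=\sqrt\tau$, so that $1\le\varepsilon N\le C$. Let $\|\cdot\|_*$ be the spectral norm on $B_R$ with weight $\langle\zeta\rangle\langle\varepsilon\zeta\rangle$. It is submultiplicative and bounded by $C\|\cdot\|_{\mathcal F_2(B_R)}$.

**Step 1: a product estimate.** We claim that if $\langle k\rangle^4(|h(k)|+|h'(k)|)\le1$, then
$$
\Big\|F(x)\,\varepsilon\int_{\mathbb R}e^{ik(w\cdot x+b)/\varepsilon}h(k)\,dk\Big\|_{\mathcal B(B_R)}\le C\|F\|_*. \tag{19}
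$$
It suffices to take $F=e^{i\zeta\cdot x}$, with $\zeta=|\zeta|v$ and $|v|=1$. Choose a Schwartz function $\varphi$ with $\int\varphi(l)e^{ily}dl=1$ for $|y|\le R$. On $B_R$ we then have $F=\int\varphi(l-|\zeta|)e^{ilv\cdot x}dl$. After the substitution $l=k\nu$, the function in (19) becomes
$$
\varepsilon\int_{\mathbb R}\Phi_\nu\big((w/\varepsilon+\nu v)\cdot x+b/\varepsilon\big)\,d\nu,\qquad\Phi_\nu(y)=\int|k|h(k)\varphi(k\nu-|\zeta|)e^{iky}dk.
$$
By Fubini's theorem, $\int\|\Phi_\nu\|_\infty d\nu\le\|h\|_{L^1}\|\varphi\|_{L^1}$. Also $\|\Phi_\nu'\|_\infty\le\|\Phi''_\nu\|_{L^1}$, because $\Phi'_\nu$ vanishes at infinity.

Let $\|G\|_A$ be the $L^1$ norm of the inverse Fourier transform of $G$. This norm is submultiplicative, invariant under affine changes of variable, and bounded by $C\|G\|_{H^1}$. In particular $\|h\|_A+\||k|^3h\|_A\le C$. Grouping $|k|^3$ either with $h$ or with $\varphi$ gives
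$$
\|\Phi_\nu''\|_{L^1}\le C\big\||k|^3h(k)\varphi(k\nu-|\zeta|)\big\|_A\le C\min\big(1,\langle\zeta\rangle^3|\nu|^{-3}\big).
$$
By (B3), the left side of (19) is at most
$$
C+C\int(1+\varepsilon|\nu|)\min\big(1,\langle\zeta\rangle^3|\nu|^{-3}\big)d\nu\le C\langle\zeta\rangle\langle\varepsilon\zeta\rangle.
$$

**Step 2: powers of the variance.** Write $F=1-a(t,\cdot)/(K\tau)=F_0+F_1$, where $F_0$ contains the frequencies $|\eta|\le L$. Then $F_0=\Psi_0(T_x\mathbf 1)$, with
$$
\Psi_0(\omega)=1-\frac1{K\tau}\sum_{\Gamma_L}\omega_\eta\int_s^tA_\eta[w],\qquad\|\Psi_0\|_{r_0}\le1-\frac{\lambda-\mu_*-C_1/L}K,
$$
by (5) and (8). Lemma 2 gives $\|F_0^j\|_*\le C\|\Psi_0\|_{r_0}^j$.

The Fourier coefficients of $F_1$ have absolute sum at most $\mu_*/K$. Their weighted absolute sum is at most $C$, because $\varepsilon N\le C$. The weight of a sum of $j$ frequencies is at most $j^2$ times the largest of their weights. Hence $\|F_1^j\|_*\le Cj^3(\mu_*/K)^j$ for $j\ge1$. The binomial formula and (8) now give
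$$
\|F^n\|_*\le Cn^3\Big(1-\frac\lambda{2K}\Big)^n,\qquad n\ge1. \tag{20}
$$

**Step 3: summation.** The derivative $\partial_a\sigma_a$ is the heat kernel, so for $a=a(t,x)$,
$$
\sigma_a(y)-\sigma_{K\tau}(y)=\frac\varepsilon{2\pi}\int e^{iky/\varepsilon}\,\frac{e^{-Kk^2}-e^{-K(1-F)k^2}}{k^2}\,dk=\sum_{n\ge1}F^n\,\varepsilon\int e^{iky/\varepsilon}h_n(k)\,dk.
$$
Here $h_n(k)=-\frac K{2\pi n}P_{n-1}(Kk^2)$ and $P_j(y)=y^je^{-y}/j!$. We have $y^iP_j(y)\le(j+i)^i$ for $y\ge0$, and $P_j'=P_{j-1}-P_j$ with $P_{-1}=0$. These give $\langle k\rangle^4(|h_n|+|h_n'|)\le Cn^3$.

By (19) and (20), the series with $y=w\cdot x+b$ has $\mathcal B(B_R)$ norm at most $C$. Finally, by its definition as an average of neurons, $\sigma_{K\tau}(w\cdot x+b)$ has Barron norm at most $1+|b|+\sqrt{2KT}$. ∎

## G Proof of Proposition 3

Let $z=1+ik$ with $k\in\mathbb R$. Laplace inversion gives
$$
\sigma_a(y)=\frac1{2\pi}\int e^{zy+z^2a}\,\frac{dk}{z^2},\qquad a\ge0.
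$$
Put $v_z(t',x)=\exp(zw\cdot x+z^2a(t',x))$. Since $|e^{zb}|\le1$, it suffices to prove that
$$
\int\mathcal E(z)\frac{dk}{|z|^2}\le C,\qquad\mathcal E(z)=\big\|S(t,s)e^{zw\cdot x}-v_z(t)\big\|_{\mathcal F_2(B_R)}. \tag{21}
$$
A computation gives $(\mathcal L-\partial_{t'})v_z=Jv_z$, where
$$
J=z^2(\mathbf A-\mathbf A^{\le N})[w]+2z^3\mathbf Aw\cdot Da+z^4\mathbf A[Da]+z^2\mathbf A:D^2a+\beta\cdot(zw+z^2Da)+\beta^0.
$$
By Duhamel's formula, the difference in (21) equals $\int_s^tS(t,t')[Jv_z(t')]\,dt'$.

Write $\rho=t'-s$ and $\tau=t-s$. For a periodic function $h$, let $\|h\|_{(\alpha)}=\sum_\kappa\langle\kappa\rangle^\alpha|h_\kappa|$. From (4) and $N^2\tau\le C$,
$$
\|\mathbf A-\mathbf A^{\le N}\|_{(\alpha)}\le K/N,\qquad\|Da\|_{(\alpha)}\le K\rho,\qquad\|\mathbf A:D^2a\|_{(\alpha)}\le K^2N\rho\le C/N.
$$
The last bound uses only $|A_\kappa[\eta]|\le\mu_\kappa|\eta|^2$, so no trace of $\mathbf A$ appears. Therefore
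$$
\|J\|_{(\alpha)}\le C\big(|z|+|z|^2/N\big)\big(1+\rho|z|^2\big)^2.
$$

Split $a=a_0+a_1$, where $a_0$ contains the frequencies $|\eta|\le L$. As in Appendix F, $e^{z^2a_0}=\Psi(T_x\mathbf 1)$ with $\Psi$ entire. Since $\operatorname{Re}z^2=2-|z|^2$, (5) and (8) give
$$
\|\Psi\|_{r_0}\le Ce^{-(\lambda-\mu_*-C_1/L)\rho|z|^2}.
$$
Subadditivity of $\langle\cdot\rangle^\alpha$ gives
$$
\|e^{z^2a_1}\|_{(\alpha)}\le(1+K\rho|z|^2)e^{\mu_*\rho|z|^2}.
$$

Expand $Je^{z^2a_1}$ in its Fourier series. Apply Proposition 1 to the term of frequency $\kappa$, with $\xi_0=kw+\kappa$ and $\vartheta=\alpha$. Using (8), we find
$$
\mathcal E(z)\le C|z|^\alpha\Big(|z|+\frac{|z|^2}N\Big)\int_0^\tau(\tau-\rho)^{-1+\alpha/2}e^{-\lambda\rho|z|^2/4}d\rho.
$$
Splitting at $\rho=\tau/2$ shows that the integral is at most $CN^{-\alpha}\min(1,N^2/|z|^2)$. Hence the integral in (21) is at most
$$
CN^{-\alpha}\int_{|z|\le N}|z|^{\alpha-1}dk+CN^{1-\alpha}\int_{|z|>N}|z|^{\alpha-2}dk\le C,
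$$
because $0<\alpha<1$. ∎

## H Proof of Theorem 3

We use the following consequence of the definition of $\mathcal B$. The restriction of a Barron function to a segment or line in its domain has a derivative of finite total variation.

**(i)** Let $\mathbf A=\operatorname{diag}(a(x_1),1,\dots,1)$, where
$$
a(y)=2+\sum_{j\ge1}2^{-j}\cos(2^jy).
$$
Then $1\le a\le3$, and $a\in\mathcal F_s(\mathbb R)$ for all $s<1$. By Hardy (1916), $a$ has a finite derivative nowhere, so it has bounded variation on no interval.

The datum belongs to $L^2\cap\mathcal B(\mathbb R^d)$. Indeed, $e^{-|x|^2}=\int_{|w|=1}\Phi(w\cdot x)\,dw$, with $\Phi(y)=c_d\int|k|^{d-1}e^{-k^2/4}e^{iky}dk$. Here $\int\langle y\rangle|\Phi''(y)|\,dy<\infty$ and $\Phi(y)=\int\sigma(y-b)\Phi''(b)\,db$.

The solution is continuous. It is the product of a positive Gaussian in $(x_2,\dots,x_d)$ and $U(t,x_1)$, where $U$ is given by the self-adjoint semigroup generated by $\partial_y(a\,\partial_y)$ on $L^2(\mathbb R)$. For $t>0$, $U(t)$ is a nonzero element of the domain of the generator. Hence $F=a\,\partial_yU(t)$ belongs to $H^1(\mathbb R)$ and is bounded away from zero on some interval $I$.

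Suppose that $u(t,\cdot)\in\mathcal B(B_R)$ with $I\times\{0\}\subset B_R$. Then $\partial_yU(t)$ has bounded variation on $I$, and so does $a=F/\partial_yU(t)$. This is a contradiction.

**(ii)** In $\mathbb R^2$, let $\mathcal P_n=\partial_t-\Delta-\cos(nx_2)D_1$, $g=\sigma(x_1)$ and $f=0$. Assumption 1 holds with $\alpha=0$, $\lambda=1$ and $K=2$, for the measure with mass $1$ at the origin and mass $1/(2+2n)$ at each of $(0,\pm n)$. Let $u_n$ be the solution, and put
$$
\tilde u_n=\sigma_t(x_1)+n^{-2}(1-e^{-n^2t})\cos(nx_2)\,\sigma_t'(x_1).
$$
Then $\mathcal P_n\tilde u_n=-n^{-2}(1-e^{-n^2t})\cos^2(nx_2)\,\sigma_t''(x_1)$. Since $0\le\sigma_t''\le(4\pi t)^{-1/2}$, the maximum principle gives $|u_n-\tilde u_n|\le n^{-2}\sqrt t$.

Fix $0<t<1$ and $\chi\in C_c^\infty(-1,1)$ with $\int\chi=2$. Define
$$
\psi(y)=y^{-1}1_{\sqrt t<|y|<1},\qquad\chi_n(y)=\chi(y)\cos ny,\qquad\phi_n(x)=-\psi(x_1)\chi_n''(x_2).
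$$
For $w_2\ne0$,
$$
\int\sigma(w\cdot x+b)\phi_n\,dx=-|w_2|\int\psi(y)\,\chi_n\Big(-\frac{w_1y+b}{w_2}\Big)dy,
$$
and the left side vanishes for $w_2=0$. The Fourier transform of $\psi$ is bounded uniformly in $t$, and that of $\chi_n$ is bounded in $L^1$ uniformly in $n$. Thus $|\int v\phi_n|\le c\|v\|_{\mathcal B(B_2)}$ for every $v$, with $c$ independent of $n$ and $t$.

On the other hand,
$$
\lim_{n\to\infty}\int\tilde u_n(t)\phi_n=\int\psi\,\sigma_t'=\int_{\sqrt t}^1\operatorname{erf}\Big(\frac y{2\sqrt t}\Big)\frac{dy}y\ge\frac14\log\frac1t,
$$
while $|\int(u_n-\tilde u_n)(t)\phi_n|\le c\sqrt t\log(1/t)$. Letting $t\to0$ gives $\sup_{n,\,t<1}\|u_n(t)\|_{\mathcal B(B_2)}=\infty$.

**(iii)** Take $\mathcal P=\partial_t-\Delta+1+\cos x_1$, $g=1$ and $f=0$. The solution is periodic in $x_1$, and
$$
u(t,x)=1-t(1+\cos x_1)+O(t^2).
$$
For small $t>0$ it is not constant, so its derivative has infinite total variation on the $x_1$-axis. Hence $u(t,\cdot)\notin\mathcal B(\mathbb R^d)$. ∎
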